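# Non-stationary Bandit Convex Optimization: A Short Proof via Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit convex optimization, a learner sees one noisy value of each loss function. Liu, Baudry, Zimmert, Rebeschini and Akhavan bound the regret on every interval of length $B$ by $\tilde O(\sqrt d\,B^{3/4}+d^2)$ for convex losses, and by $\tilde O((d\sqrt B+d^2)/\alpha)$ for $\alpha$-strongly convex smooth losses. They use one polynomial-time algorithm that does not know $\alpha$. We derive both rates from a single recursion: Cover's universal portfolio on a cone, with fixed share. The proof needs no sleeping experts, interval covering, learning-rate grid or gradient descent. The portfolio loses a factor $d$, and the isotropy of the gradient estimate recovers it. A short supplement proves the same bounds for the original algorithm.

We also correct one hypothesis. The strongly convex bound is false as printed: the minimizer assumed to lie in the domain must be that of the cumulative loss. The optimal dynamic regret bound holds under the printed hypothesis.

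## 1 Introduction

A system tuned by trial and error reveals only the cost of the setting that was tried, and its best setting may drift. Bandit convex optimization (BCO) models this situation. Convex losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are fixed in advance. In round $t$, the learner plays a point $z_t$ of a compact convex set $\Theta$ and observes
$$y_t=f_t(z_t)+\xi_t .$$

To follow a changing environment, the learner should do well on every short stretch of time. For an interval $I\subseteq[T]$, a comparator $u\in\Theta$ and $B\in[T]$, let
$$R_I(u)=\sum_{t\in I}\mathbb E[f_t(z_t)-f_t(u)],\qquad R^{\rm ada}(B,T)=\max_{|I|\le B+1}\ \max_{u\in\Theta}R_I(u).$$
The second quantity is the *adaptive regret* [2]. The *dynamic regret* is $R^{\rm dyn}(T)=\sum_{t=1}^T\mathbb E[f_t(z_t)-\min_\Theta f_t]$.

The main theorem of Liu et al. [1, Theorem 1] concerns their algorithm TEWA-SE. It states that
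$$R^{\rm ada}(B,T)\lesssim \sqrt d\,B^{3/4}+d^2\tag{1}$$
for convex losses, and that
$$R^{\rm ada}(B,T)\lesssim \frac{d\sqrt B+d^2}{\alpha}\tag{2}$$
for $\alpha$-strongly convex losses whose minimizers lie in $\Theta$. This paper gives a shorter route to (1) and (2).

**Notation.** We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean norm and $\mathbb B^d$ for its unit ball. The symbol $\lesssim$ hides powers of $\log(T+1)$ and constants depending on the parameters $r,D,\sigma,K,\beta$ below. It hides no dependence on $d$ or $\alpha$.

**Assumptions.** We work in the model of [1]. The domain has diameter at most $D$ and, after a translation, contains $r\mathbb B^d$. Each loss satisfies $|f_t|\le1$ on $\Theta$. In the *convex case* the losses are $K$-Lipschitz. In the *strongly convex case* they are $\alpha$-strongly convex and $\beta$-smooth. Each $\xi_t$ is $\sigma$-sub-Gaussian and, as is implicit in [1], has mean zero given the past and $z_t$. Appendix A recalls these definitions.

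### 1.1 Main contributions

Our first contribution is a short proof of (1) and (2), through an algorithm we call Cone Portfolio (CoP). Like TEWA-SE, it attains both bounds with one tuning, does not know $\alpha$, $\beta$ or $K$, and can be run in polynomial time. The whole regret proof is in Appendices B.1 and B.2. One lemma replaces the five lemmas behind the theorem in [1], as Table 1 shows.

| Difficulty | Treatment in [1] | Treatment here |
|---|---|---|
| Unknown interval | Sleeping experts and a geometric covering | Add 1 to the weight in each round |
| Unknown curvature | A grid of learning rates | The rate is a coordinate of a cone |
| Unknown comparator | Gradient descent on quadratic surrogates | The volume of a shrunken cone |
| Aggregation | A meta-regret analysis | The identity $\int w_t\,d\mu=t$ |

*Table 1: Ingredients of the two proofs.*

CoP is slower than TEWA-SE, which needs only $O(\log^2T)$ projections per round. Appendix D therefore checks our lemma for TEWA-SE too, so Theorem 1 also covers the original algorithm.

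Our second contribution is a correction. We do not prove (2) under the printed hypothesis, because that statement is false: TEWA-SE can have regret of order $B^{3/4}$ on two-dimensional quadratics (Proposition 1). The proof in [1] sets the gradients to zero at the minimizer of the *cumulative* loss, which the hypothesis on individual losses does not justify. We prove a bound with no hypothesis on minimizers and one explicit boundary term. It gives (2) whenever that step of [1] is valid. It also gives the dynamic regret rate of [1] under the printed hypothesis (Corollary 1).

We do not revisit the minimax lower bounds of [1] or its second algorithm, cExO.

### 1.2 Related work

In *bandit convex optimization*, the spherical gradient estimate and the shrinking of the domain are due to Flaxman, Kalai and McMahan [3]. Hazan and Levy [4] and Ito [5] obtain static regret of order $\sqrt T$ for strongly convex smooth losses, the latter with continuous multiplicative weights. For general convex losses, see the recent static bound of [6]. Zhao et al. [7] obtain adaptive regret of order $T^{3/4}$. The closest work is [1], whose gradient estimate, parameters and smoothing decomposition we keep. We know of no other proof of its theorem.

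In *online convex optimization*, Zhang et al. [10] combine MetaGrad [8] with geometric covering [9], and TEWA-SE descends from their method. Second-order interval bounds like our (8) already appear in [10], through this two-layer construction. Tilting an average by the learning rate so as to conserve a potential comes from Koolen and van Erven [11], and the linear weight update from Prod [12]. The lifting $(a,u)\mapsto(a,au)$ was recently used to remove the learning-rate grid by Yang et al. [13], who also credit concurrent work of Asgari. They study static regret with exact gradients, using quadratic regularizers.

From *portfolio selection* we take Cover's algorithm [14], its analysis by Blum and Kalai [15], and its implementation by sampling [19]. Adding a constant to the weights is the fixed-share idea [16]. It is combined with continuous exponential weights in [17], and restarted portfolios are used for change detection in [18].

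These devices are all known. What we add is their combination, and the observation that the factor $d$ it loses cancels under one-point feedback.

## 2 The Cone Portfolio algorithm

As in [1], set
$$h=\min(\sqrt d\,B^{-1/4},\,r),\qquad M=1+2\sigma\sqrt{\log(T+1)},\qquad G=dM/h .$$
Let $X=(1-h/r)\Theta$. By convexity, $X+h\mathbb B^d\subseteq\Theta$. CoP keeps one weight function on the truncated convex cone
$$C=\Big\{(a,au):\ 0\le a\le \tfrac1{2GD},\ u\in X\Big\}\subset\mathbb R^{d+1}.$$
We write points of $C$ as $(a,v)$. Let $\mu$ be the uniform probability measure on $C$, taken in its affine hull.

> **Algorithm 1: Cone Portfolio (CoP)**
>
> Initialize $w_1\equiv1$. For $t=1,\dots,T$:
>
> 1. Set $x_t=\int v\,w_t\,d\mu\,\big/\int a\,w_t\,d\mu$.
> 2. Draw $\zeta_t$ uniformly from the unit sphere. Play $z_t=x_t+h\zeta_t$ and set $g_t=(d/h)\,y_t\zeta_t$.
> 3. Let $\phi_t(a,v)=1+\langle g_t,\,ax_t-v\rangle$ if $|y_t|\le M$, and $\phi_t\equiv1$ otherwise.
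> 4. Update $w_{t+1}=1+w_t\phi_t$.

By induction, $w_t\ge1$, the point $x_t$ is a weighted average of points of $X$, and $|\phi_t-1|\le\frac12$ on $C$.

**The gradient estimate.** Let $\hat f_t(x)=\mathbb E f_t(x+hU)$, where $U$ is uniform on $\mathbb B^d$. The divergence theorem gives $\nabla\hat f_t(x)=(d/h)\,\mathbb E[f_t(x+h\zeta_t)\zeta_t]$ (see [3, Lemma 1]). Hence
$$\mathbb E[g_t\mid x_t]=\nabla\hat f_t(x_t).\tag{3}$$

**Why one weight function suffices.** The point $(a,au)$ represents comparator $u$ and learning rate $a$, since $\phi_t(a,au)=1+a\langle g_t,x_t-u\rangle$. Each $\phi_t$ is affine on $C$, so the portfolio argument applies. On every interval it bounds the linearized regret by
$$a\sum_t\langle g_t,x_t-u\rangle^2+\frac{O(d\log T)}{a}.$$
Liu et al. avoid this kind of quadratic term, partly because it may give a worse dependence on $d$. However, $g_t$ points in a uniformly random direction, so each square is on average at most $(G^2/d)\|x_t-u\|^2$. Taking $a$ larger by a factor $d$ removes the dimension from both terms.

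Shrinking the domain moves a comparator $u$ to $\tilde u=(1-h/r)u$. For differentiable losses, the first-order cost of this move is the *boundary term*
$$\Gamma_I(u)=\sum_{t\in I}\langle\nabla f_t(u),\,\tilde u-u\rangle .$$

**Theorem 1.** *Let $T\ge1$ and $B\in[T]$. Both CoP and TEWA-SE satisfy (1) in the convex case. In the strongly convex case, both satisfy*
$$R_I(u)-\Gamma_I(u)\lesssim\frac{d\sqrt B+d^2}{\alpha}\tag{4}$$
*for every interval $I$ with $|I|\le B+1$ and every $u\in\Theta$. In particular, (2) holds if $\arg\min_{\mathbb R^d}\sum_{t\in I}f_t\in\Theta$ for each such $I$.*

The proof is in Appendix B.1. The last hypothesis agrees with the printed one when $d=1$, or when the losses are quadratics with a common Hessian. In those cases the minimizer of a sum lies in the convex hull of the individual minimizers. For dynamic regret, the printed hypothesis always suffices.

**Corollary 1.** *In the strongly convex case, suppose that $x_t^*=\arg\min_{\mathbb R^d}f_t\in\Theta$ for all $t$. Let $S\in[T]$ and $\Delta\ge d/\sqrt T$ be such that $x_t^*$ changes at most $S-1$ times and $\sum_{t=2}^T\max_\Theta|f_t-f_{t-1}|\le\Delta$. With $B=\lceil\max\{T/S,\,(dT/\Delta)^{2/3}\}\rceil$, both algorithms satisfy*
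$$R^{\rm dyn}(T)\lesssim\frac1\alpha\min\big\{d\sqrt{ST},\ d^{2/3}\Delta^{1/3}T^{2/3}\big\}.$$

The condition $\Delta\ge d/\sqrt T$ ensures that $B\le T$. The proof is in Appendix B.3.

### 2.1 Lower bound for boundary comparators

The boundary term in (4) cannot be dropped.

**Proposition 1.** *Let $\Theta=\mathbb B^2$ and $r=1$. There are two strongly convex quadratics $f^+,f^-$, bounded by 1 on $\Theta$ and minimized in its interior, with the following property. For each $T=B\ge4$ and each of the two algorithms, some sequence in $\{f^+,f^-\}^T$ gives $R^{\rm ada}(B,T)\ge B^{3/4}/30$, even without noise.*

The proof is in Appendix C. This contradicts the printed form of (2). It also contradicts the strongly convex switching bound of [1, Corollary 1] at $S=1$.

### 2.2 Polynomial-time guarantees

The integrals in Algorithm 1 can be replaced by sample averages.

**Proposition 2.** *Given a membership oracle for $\Theta$, CoP has a randomized implementation that satisfies Theorem 1 and runs in time polynomial in $d$, $T$ and $D/r$.*

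The proof, in Appendix B.4, uses standard log-concave sampling. No other result here depends on it.

## 3 Conclusion

Both adaptive regret rates follow from a conserved integral, a volume comparison and the identity $\mathbb E\,\zeta_t\zeta_t^\top=I_d/d$. For strongly convex losses, the two algorithms pay an additional boundary term, which is harmless for dynamic regret. We do not know whether a different algorithm attains (2) on every domain when only the individual minimizers lie in $\Theta$.

## A Definitions

A random variable $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{s\xi}\le e^{\sigma^2s^2/2}$ for all real $s$. This implies $\mathbb P(|\xi|>s)\le2e^{-s^2/(2\sigma^2)}$ for $s>0$.

A function $f$ is *$K$-Lipschitz* if $|f(z)-f(x)|\le K\|z-x\|$ for all $x,z$. A differentiable $f$ is *$\alpha$-strongly convex and $\beta$-smooth* if, for all $x,z$,
$$\tfrac\alpha2\|z-x\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\tfrac\beta2\|z-x\|^2 .$$

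## B Details and proofs for CoP

Throughout, let
$$L=5\log(T+1),\qquad\Lambda=\{|y_t|\le M\text{ for all }t\in[T]\},\qquad V_I(u)=\sum_{t\in I}\mathbb E\|x_t-u\|^2 .$$

### B.1 Proof of Theorem 1

We use one property of the rule that selects $x_t$. For every interval $I\subseteq[T]$, every $u\in X$ and every $\lambda>0$,
$$\mathbb E\Big[\mathbf 1_\Lambda\sum_{t\in I}\langle g_t,x_t-u\rangle\Big]\le\lambda V_I(u)+A\Big(\frac{G^2}\lambda+dGD\Big),\qquad\text{where }A\lesssim1.\tag{5}$$
Lemma 1 below proves this for CoP, and Lemma 2 proves it for TEWA-SE.

**Common setup.** We first remove the indicator. Since $|y_t|\le1+|\xi_t|$, the sub-Gaussian tail bound gives $\mathbb P(\Lambda^c)\le2/T$ and
$$\mathbb E(|y_t|-M)_+\le\int_{M-1}^\infty2e^{-s^2/(2\sigma^2)}\,ds\le\frac{2\sigma^2}{(M-1)(T+1)^2}\le\frac MT .$$
Hence $\sum_t\mathbb E[\mathbf 1_{\Lambda^c}|y_t|]\le3M$, and removing the indicator from (5) costs at most $3GD$.

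Fix $u\in\Theta$ and an interval $I$ with $|I|\le B+1\le2B$. Then $\tilde u\in X$ and $\|\tilde u-u\|\le hD/r$. Put $\alpha=0$ in the convex case. The function $\hat f_t$ is an average of translates of $f_t$, so it is $\alpha$-strongly convex. By Jensen's inequality, $\hat f_t\ge f_t$. Therefore
$$f_t(x_t)-\hat f_t(\tilde u)\le\langle\nabla\hat f_t(x_t),x_t-\tilde u\rangle-\tfrac\alpha2\|x_t-\tilde u\|^2 .$$
Summing over $I$ and using (3) and (5), we obtain
$$R_I(u)\le\Big(\lambda-\frac\alpha2\Big)V_I(\tilde u)+(A+3)\Big(\frac{G^2}\lambda+dGD\Big)+\mathcal E,\tag{6}$$
where
$$\mathcal E=\sum_{t\in I}\mathbb E[f_t(x_t+h\zeta_t)-f_t(x_t)]+\sum_{t\in I}\mathbb E[f_t(\tilde u+hU)-f_t(u)].$$
Let $Q=d\sqrt B+d^2$. Since $d^2/h^2=\max(d\sqrt B,\,d^2/r^2)$ and $G\ge d/r$, we have
$$Bh^2\le Q,\qquad G^2\lesssim Q,\qquad dG\le rG^2\lesssim Q.\tag{7}$$

**Convex case.** Here $\mathcal E\le2BKh(2+D/r)$ and $V_I(\tilde u)\le2BD^2$. Taking $\lambda=G/\sqrt B$ in (6) and using (7) gives
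$$R_I(u)\lesssim G\sqrt B+Bh+dG\lesssim\sqrt{BQ}+Q\lesssim\sqrt d\,B^{3/4}+d\sqrt B+d^2 .$$
The middle term is at most the first if $B\ge d^2$, and at most the last otherwise. This proves (1).

**Strongly convex case.** Both $\zeta_t$ and $U$ are centered, so smoothness gives
$$\mathcal E\le\Gamma_I(u)+2B\beta h^2(1+D^2/r^2).$$
Taking $\lambda=\alpha/2$ in (6) and using (7) gives $R_I(u)-\Gamma_I(u)\lesssim Q/\alpha+Q$. For any $z$ of norm $r$,
$$\alpha r^2\le f_t(z)+f_t(-z)-2f_t(0)\le4 .$$
Thus $1\lesssim1/\alpha$, and (4) follows. Finally, if the unconstrained minimizer $u^*$ of $\sum_{t\in I}f_t$ lies in $\Theta$, then it maximizes $R_I$ and $\Gamma_I(u^*)=0$. This gives (2). ∎

### B.2 Upper bound on linearized regret

**Lemma 1.** *CoP satisfies (5) with $A=2L$.*

*Proof.* The choice of $x_t$ says that $\int(ax_t-v)\,w_t\,d\mu=0$. Hence $\int w_t\phi_t\,d\mu=\int w_t\,d\mu$, and so $\int w_t\,d\mu=t$. Write $I=[p,q]$ and $P=\prod_{t\in I}\phi_t$. Since $w_p\ge1$ and $w_{t+1}\ge w_t\phi_t$, we have $P\le w_{q+1}$. Therefore
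$$\int P\,d\mu\le T+1 .$$

Fix $\theta\in C$ and let $\varepsilon=1/(T+1)$. The set $(1-\varepsilon)\theta+\varepsilon C\subseteq C$ has measure at least $\varepsilon^{d+1}$. Each $\phi_t$ is affine and nonnegative on $C$, so on this set $P\ge(1-\varepsilon)^TP(\theta)\ge P(\theta)/e$. Therefore
$$\log P(\theta)\le1+(d+2)\log(T+1)\le dL .$$

Take $\theta=(a,au)$ with $a>0$, and use $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$. On $\Lambda$ this gives
$$\sum_{t\in I}\langle g_t,x_t-u\rangle\le a\sum_{t\in I}\langle g_t,x_t-u\rangle^2+\frac{dL}a .\tag{8}$$
Since $\zeta_t$ is independent of $x_t$ and $\mathbb E\,\zeta_t\zeta_t^\top=I_d/d$,
$$\mathbb E\big[\mathbf 1_\Lambda\langle g_t,x_t-u\rangle^2\big]\le G^2\,\mathbb E\langle\zeta_t,x_t-u\rangle^2=\frac{G^2}d\,\mathbb E\|x_t-u\|^2 .$$
Choose $a=\min\{\lambda d/G^2,\ 1/(2GD)\}$. Then $aG^2/d\le\lambda$ and $dL/a\le L(G^2/\lambda+2dGD)$, which proves (5). ∎

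This completes the proof of Theorem 1 for CoP.

### B.3 Proof of Corollary 1

Cut $[T]$ into at most $2T/B$ blocks of length at most $B$. We show that $R^{\rm dyn}(T)\lesssim TQ/(\alpha B)$.

First suppose that $T/S\ge(dT/\Delta)^{2/3}$, so that $S\le2T/B$. Cut the blocks again wherever $x_t^*$ changes. This leaves at most $4T/B$ pieces. On each piece the losses have a common minimizer $u$, and $\Gamma_I(u)=0$. Summing (4) gives the claim.

Otherwise, $B\Delta\le3dT/\sqrt B\le3TQ/B$. For a block $I=[p,q]$, let $u=x_p^*$ and $\Delta_I=\sum_{t=p+1}^q\max_\Theta|f_t-f_{t-1}|$. For $t\in I$ we have $|f_t-f_p|\le\Delta_I$ on $\Theta$. Hence $f_t(u)-f_t(x_t^*)\le2\Delta_I$. Also, since $\nabla f_p(u)=0$,
$$\langle\nabla f_t(u),\tilde u-u\rangle\le f_t(\tilde u)-f_t(u)\le\tfrac\beta2(hD/r)^2+2\Delta_I .$$
By (4) and (7), the dynamic regret on $I$ is $\lesssim Q/\alpha+B\Delta_I$. Summing over the blocks again gives the claim.

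If $B\ge d^2$, then $Q/B\le2d/\sqrt B$. If $B<d^2$, then trivially $R^{\rm dyn}(T)\le2T\le2dT/\sqrt B$. In both cases $R^{\rm dyn}(T)\lesssim dT/(\alpha\sqrt B)$, and substituting $B$ finishes the proof. ∎

### B.4 Proof of Proposition 2

We use the following consequence of [20]. Let a convex body in $\mathbb R^m$ be given by a membership oracle, together with inner and outer balls whose radii have ratio $\kappa$. Let $P$ be a log-concave function on it, given by an evaluation oracle, with values in $[e^{-H},e^H]$. Then, in time polynomial in $m$, $\kappa$, $H$ and $1/\delta$, one can:

- sample a point of the body within total variation $\delta$ of the density proportional to $P$;
- estimate $\int P$ within a factor $1\pm\delta$, with probability at least $1-\delta$.

If $h=r$, then $x_t=0$ and there is nothing to compute. Otherwise, a linear map takes $C$ to $\{(a,au):0\le a\le1,\ u\in\Theta/D\}$, for which $\kappa=O(D/r)$. Unrolling the update gives
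$$w_t=\sum_{p=1}^t\ \prod_{s=p}^{t-1}\phi_s ,$$
a sum of $t$ log-concave functions with values in $[2^{-T},2^T]$. Estimate their integrals, select a summand in proportion to the estimates, and sample from it. In polynomial time, this produces a point within total variation $1/T$ of the probability measure $\nu_t\propto w_t\,d\mu$.

Let $(\hat a,\hat v)$ be the average of $T^2$ independent such points. Use $x_t=\hat v/\hat a\in X$ in step 1, with $x_t=0$ if $\hat a=0$. If $(\bar a,\bar v)$ is the mean of $\nu_t$, then
$$\int\phi_t\,d\nu_t\le1+\epsilon_t,\qquad\text{where }\epsilon_t=GD|\bar a-\hat a|+G\|\bar v-\hat v\| .$$
Both $GDa$ and $G\|v\|$ are at most $\frac12$ on $C$. Each of the two scaled estimates therefore has bias at most $1/T$ and root-mean-square fluctuation at most $1/(2T)$. Thus $\mathbb E\epsilon_t\le3/T$.

In the proof of Lemma 1 we now have $\int w_{q+1}\,d\mu\le(T+1)\exp(\sum_t\epsilon_t)$. So $dL$ in (8) becomes $dL+\sum_t\epsilon_t$, whose expectation is at most $dL+3\le2dL$. Hence (5) holds with $A=4L$. ∎

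## C Proof of the lower bound

*Proof of Proposition 1.* Write points of the plane as $(b,c)$ and define
$$f^\pm(b,c)=\frac{b^2+(b\pm8c-4)^2}{150}.$$
These quadratics are strongly convex and take values in $[0,1]$ on $\mathbb B^2$. Their minimizers are $(0,\pm\frac12)$. Their average
$$F(b,c)=\frac{2(b-2)^2+64c^2+8}{150}$$
is minimized at $(2,0)\notin\Theta$. At $u=(1,0)$ its gradient is $(-4/150,\,0)$.

For $B\ge4$ we have $h=\sqrt2\,B^{-1/4}$. Both algorithms play a centered perturbation of a point $x_t\in(1-h)\mathbb B^2$, so the first coordinate of $\mathbb Ez_t$ is at most $1-h$. Draw the signs of $f_1,\dots,f_T$ independently and uniformly. Since $z_t$ is independent of the sign of $f_t$, the average of $R_{[T]}(u)$ over the signs is
$$\sum_{t=1}^T\mathbb E[F(z_t)-F(u)]\ge\sum_{t=1}^T\langle\nabla F(u),\mathbb Ez_t-u\rangle\ge\frac{4hT}{150}\ge\frac{B^{3/4}}{30}.$$
Some fixed sequence of signs gives at least this average. ∎

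The quantity $4hT/150$ is exactly the average of $\Gamma_{[T]}(u)$, so the boundary term in (4) is sharp in this example.

## D Proofs for TEWA-SE

This appendix is needed only to extend Theorem 1 to the original algorithm. It condenses the argument of [1, 10], including the gradient descent bound of [21], by working pathwise and fixing $\lambda$ in advance.

TEWA-SE forms $z_t$ and $g_t$ as in Algorithm 1, but selects $x_t$ in $\tilde\Theta=\{x:x+h\mathbb B^d\subseteq\Theta\}\supseteq X$. It has one expert $e=(J,\eta)$ for each dyadic interval $J=[i2^k,(i+1)2^k-1]$, with $i\ge1$ and $k\ge0$, and each rate $\eta=2^{-j}/(5GD)$, with $0\le j\le\lceil k/2\rceil$. Let
$$\ell_t^\eta(x)=-\eta\langle g_t,x_t-x\rangle+\eta^2G^2\|x_t-x\|^2,\qquad\rho=2\eta^2G^2 .$$
The expert starts anywhere in $\tilde\Theta$. In the $m$-th round $t$ of $J$, it moves from $x_t^e$ to the projection of $x_t^e-\nabla\ell_t^\eta(x_t^e)/(\rho m)$ onto $\tilde\Theta$. Its weight is $W_t^e=\exp(-\sum_{s\in J,\,s<t}\ell_s^\eta(x_s^e))$. The point $x_t$ is the average of the $x_t^e$ over the experts with $t\in J$, weighted by $\eta W_t^e$.

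**Lemma 2.** *TEWA-SE satisfies (5) with $A=5L^2$.*

*Proof.* Work on $\Lambda$, where $\|g_t\|\le G$. At most $\sum_{k\ge0}(k+1)T2^{-k}=4T$ experts start by time $T$. The inequality $e^{s-s^2}\le1+s$ for $|s|\le\frac12$ gives
$$e^{-\ell_t^\eta(x_t^e)}\le1+\eta\langle g_t,x_t-x_t^e\rangle .$$
By the choice of $x_t$, the total weight of these experts never increases. Hence $-\sum_{t\in J}\ell_t^\eta(x_t^e)\le\log(4T)$ whenever $J\subseteq[T]$.

The function $\ell_t^\eta$ is $\rho$-strongly convex, and $\|\nabla\ell_t^\eta\|^2\le(7\eta G/5)^2\le\rho$ on $\tilde\Theta$. Projection does not increase the distance to $u$, so in the $m$-th round of $J$,
$$\ell_t^\eta(x_t^e)-\ell_t^\eta(u)\le\frac\rho2\Big[(m-1)\|x_t^e-u\|^2-m\|x_{t+1}^e-u\|^2\Big]+\frac1{2m}.$$
Summing gives $-\sum_{t\in J}\ell_t^\eta(u)\le\log(4T)+\frac12(1+\log T)\le L-1$. Equivalently,
$$\sum_{t\in J}\langle g_t,x_t-u\rangle\le\eta G^2\sum_{t\in J}\|x_t-u\|^2+\frac{L-1}\eta .\tag{9}$$

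If some rate for $J$ is at most $\lambda/G^2$, take the largest such rate. It satisfies $1/\eta\le5GD+2G^2/\lambda$. Otherwise take the smallest rate. It satisfies $\eta^2G^2D^2|J|\le1$, so the right side of (9) is at most $L/\eta\le LG^2/\lambda$. In both cases,
$$\sum_{t\in J}\langle g_t,x_t-u\rangle\le\lambda\sum_{t\in J}\|x_t-u\|^2+5L\Big(\frac{G^2}\lambda+GD\Big).$$
The maximal dyadic subintervals of $I$ partition it, with at most two of each length. There are thus at most $2(1+\log_2T)\le L$ of them. Summing over them and taking expectations proves (5). ∎
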